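# Information efficient decisions from a fixed scale of preference strength: Upper and lower bounds on the number of questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label elicitation asks a decision maker to grade preferences on a scale with $r$ levels. Jansen, Blocher, Augustin and Schollmeyer (2022) demanded that it should use no more questions than the decision at hand requires. We determine this number up to constants depending on the scale and logarithmic factors in the number of consequences. We assume that the consequences are finely spaced in a known linear order, and that labels arise without noise from fixed, unknown thresholds on differences of an unknown utility. For $r\ge3$, almost every scale is either *regular* or leaves some problems with constant margin undecided for ever. On regular scales, one procedure decides every problem with $m$ outcomes and margin $\varepsilon$, under any credal set, with about
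$$\min\{m,1/\varepsilon\}^{1-1/(r-2)}\,\varepsilon^{-1/(r-2)}$$
questions. If $m\varepsilon$ is small, a matching lower bound holds for most problems with two acts and equally likely states, even for an analyst who knows all answers in advance. On every single problem, the procedure is within a factor of about $m$ of the best set of questions that keep a small distance from the thresholds. For deterministic procedures and $r\ge4$, a factor $m^{1-1/(r-2)}$ is unavoidable.

## 1. Introduction

Many methods of decision support ask whether one consequence is *slightly*, *clearly* or *much* better than another. Such questions are easy to answer, but the answers are merely ordinal. Comparing acts under uncertainty requires weighing gains against losses. This leads to a basic question: *How many graded comparisons does it take to establish that an act is optimal?*

Jansen et al. (2022) provide a framework in which the question can be made precise. Their *label elicitation* turns graded comparisons into a preference system and stops once some act is optimal for all compatible utilities and probabilities. Their demand (III)′ is that no more questions be asked than this decision requires. They prove that early stopping is sound and exhibit an example in which four questions suffice, but they give no bound on the savings. Their exact recovery results use either $n^2+1$ labels for $n$ consequences, or a decision maker who can redefine the labels on every subset of pairs.

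We study the case in which there are $r$ labels whose meaning never changes. We assume noise-free answers and finely spaced consequences in a known linear order. The upper bounds concern *regular* scales (Definition 3). For $r\geq3$, these include almost all scales whose two lowest thresholds sum to less than the utility range, and almost all scales on which such bounds are possible at all. Suppressing constants that depend on the scale and powers of $\log n$, our results are as follows.

* **(A)** One procedure, which knows neither utility nor thresholds, decides every problem with $m$ outcomes and margin $\varepsilon$ after $\min\{m,1/\varepsilon\}^{1-1/(r-2)}\varepsilon^{-1/(r-2)}$ questions (Theorem 1).
* **(B)** If $m\varepsilon$ is small, then for most problems with two acts and equally likely states no smaller deciding set of questions exists (Theorem 2).
* **(C)** On every problem, the procedure needs at most $m$ times as many questions as the best set of questions that are not borderline between two labels (Theorem 3). For $r\ge4$, no deterministic procedure can lower this factor below $m^{1-1/(r-2)}$ (Theorem 4).

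Fixing the whole utility function to accuracy $\varepsilon$ takes at least of the order of $1/\varepsilon$ questions, since between two presented consequences it is restricted only by monotonicity. With few outcomes and four or more labels, deciding is therefore polynomially cheaper than learning the utility. The cost is about $\varepsilon^{-1/2}$ for four labels and $\varepsilon^{-1/5}$ for seven.

Several lines of work are related. Fixed verbal scales underlie the MACBETH method (Bana e Costa and Vansnick, 1994). The existence of threshold representations is studied by Cozzens and Roberts (1982) and Doignon (1987). That one threshold leaves a periodic indeterminacy, whereas incommensurable shifts of the real line remove it, goes back to Luce and Edwards (1958) and Levine (1970). Our walks extend the standard sequences of measurement theory (Krantz et al., 1971). They are discrete versions of the compositions that Chuangpishit et al. (2017) use to characterize when a representation exists on an interval. Ellenberg and Jain (2019) give approximation rates when distances can be compared directly. None of these works counts the questions needed for a decision. Comparison with the cheapest certificate is a standard benchmark (Charikar et al., 2002), applied to the elicitation of votes by Shah and Yu (2026).

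Section 2 explains the ideas informally and Section 3 fixes the model. Section 4 develops the elicitation method and shows that its two main conditions are needed. Section 5 proves (A) to (C). Section 6 gives an example and Section 7 concludes.

## 2. Summary for a non-mathematical audience

The point at which "slightly better" turns into "clearly better" is a measuring rod of unknown length. A scale with $r$ labels supplies $r-1$ such rods. Going up by one rod and down by another measures their difference, and longer combinations measure much finer amounts. The more rods there are, the shorter the combinations can be.

Our procedure first finds the relative lengths of the rods. It then constructs only those marks of a ruler that it needs to locate the outcomes of the available acts, and it reuses earlier marks to reach new ones. It stops when the answers themselves prove an act optimal. The conditions on the scale affect only how soon this happens.

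## 3. Preliminaries

Let $A$ be a set of $n\ge2$ consequences with a known linear order $R_1^*$, such as amounts of money. The decision maker has an unknown, strictly increasing utility $u:A\to[0,1]$ with minimum $0$ and maximum $1$. The **mesh** $h\ge1/n$ is the largest utility gap between neighbouring consequences. In proofs we identify $a$ with $u(a)$. Procedures see only the order.

**Assumption 1.** Put $d=r-1$. There is an unknown **scale** $\tau=(\tau_1,\dots,\tau_d)$ with $0<\tau_1<\dots<\tau_d<1$ such that each pair $a>b$ receives the label
$$\ell(a,b)=1+|\{j:\tau_j\le u(a)-u(b)\}|.$$

For a consistent decision maker who uses all numerical labels, and only these, on strict preferences, such thresholds exist by Assumption 5 i) of Jansen et al. (2022). What we add is that $\tau$ stays fixed when $A$ is refined.

A **question** asks for the label of one pair. A set $E$ of questions produces a preference system in the sense of Jansen et al. (2018), in which an exchange with a higher label is strictly preferred to one with a lower label. Its normalized representations form the set $\mathcal N_E$ of all strictly increasing $v:A\to[0,1]$ with $v(0)=0$, $v(1)=1$ and
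$$v(a)-v(b)>v(a')-v(b')\quad\text{whenever }(a,b),(a',b')\in E,\ \ell(a,b)>\ell(a',b').$$
In particular, if a strictly increasing function reproduces the labels on $E$ with some thresholds, then its normalization belongs to $\mathcal N_E$.

**Definition 1.** A pair $(v,\sigma)$ with $v\in\mathcal N_E$ and $0\le\sigma_1\le\dots\le\sigma_d$ is **compatible** with $E$ if, for all $(a,b)\in E$ and all $j$, we have $v(a)-v(b)\ge\sigma_j$ when $\ell(a,b)>j$, and $v(a)-v(b)\le\sigma_j$ otherwise.

The pair $(u,\tau)$ is compatible. Every $v\in\mathcal N_E$ occurs in a compatible pair: let $\sigma_j$ be the largest $v$-difference of a pair in $E$ with label at most $j$, or $0$ if there is none.

A **decision problem** consists of a finite set of states, a finite set $\mathcal G$ of at least two acts mapping states to $A$, and a credal set $\mathcal M$ of probabilities on the states. Its **outcomes** are the values taken by the acts, and $m$ is their number. Its **margin** is
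$$\max_{X\in\mathcal G}\ \min_{Y\ne X}\ \inf_{\pi\in\mathcal M}\ \mathbb E_\pi(u\circ X-u\circ Y).$$

**Definition 2.** The set $E$ **decides** the problem if some $X\in\mathcal G$ satisfies $\mathbb E_\pi(v\circ X)\ge\mathbb E_\pi(v\circ Y)$ for all $Y\in\mathcal G$, $v\in\mathcal N_E$ and $\pi\in\mathcal M$.

This is the $\mathcal A|\mathcal M$-dominance rule of Jansen et al. (2022). A **procedure** chooses questions adaptively until they decide the problem or no question is left.

We call a vector $k\in\mathbb Z^d$ a **word**. We write $\|\cdot\|$ for the $\ell_1$-norm, $e_j$ for the unit vectors, and $\Lambda=\log n$, with logarithms to base two. A **path** is a finite sequence in $(0,1)$ whose increments are of the form $\pm\tau_j$. Its word records the net number of steps of each size.

**Definition 3.** A scale is **connected** if, whenever $x$ and $x+k\cdot\tau$ lie in $(0,1)$, some path from $x$ has word $k$. It is **regular** if $r\ge3$, it is connected, and for some $c>0$
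$$|k\cdot\tau|\ge c\,\|k\|^{1-d}\log^{-2}(2\|k\|)\qquad\text{for all words }k\ne0.\tag{1}$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $\tau$ (and hence on $r$) unless stated otherwise, and may change from line to line.

## 4. Elicitation on a fixed scale

In Sections 4.1 and 4.2 the scale is regular. Compatibility always refers to the questions asked so far.

### 4.1. Short words and walks

The first lemma says that short words suffice to approximate any prescribed amount.

**Lemma 1.** *For $2\le q\le n$ and $z\in\mathbb R^d$, some word $k$ satisfies $\|k-z\|\le Cq\Lambda^2$ and $|(k-z)\cdot\tau|\le Cq^{1-d}$.*

*Proof.* For small $c$, condition (1) shows that the symmetric convex body
$$Z=\{y:\|y\|\le q,\ |y\cdot\tau|\le cq^{1-d}\Lambda^{-2}\}$$
contains no nonzero word. Its successive minima are therefore at least $1$. By Minkowski's second theorem (Cassels, 1959), their product is at most $2^d/\operatorname{vol}(Z)\le C\Lambda^2$. Hence $C\Lambda^2Z$ contains $d$ linearly independent words. Express $z$ in this basis and round the coefficients. $\square$

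The next lemma turns a word into an inequality that all compatible pairs must obey.

**Lemma 2.** *There are constants $C_1,h_0$ and a routine, specified by finitely many integers depending only on $\tau$, with the following properties for $h\le h_0$. Given $a\in A$ and a word $k$, it asks at most $C\|k\|\Lambda$ questions and returns $W_k(a)\in A\cup\{\infty\}$ such that:*

* *i) If $W_k(a)\neq\infty$, then $v(W_k(a))\ge v(a)+k\cdot\sigma$ for every compatible $(v,\sigma)$.*
* *ii) $W_k(a)\le y$ for every $y\in[0,1]$ with $y\ge a+k\cdot\tau+C_1\|k\|h$.*

*Proof.* Put $W_0(a)=a$ and let $k\ne0$.

*Steps.* Let $T_{e_j}(a)$ be the least consequence $b\ge a+\tau_j$, or $\infty$ if there is none. Let $T_{-e_j}(a)$ be the least consequence $b>a-\tau_j$. Both maps fix $\infty$. Each value is found by bisection with $O(\Lambda)$ questions, among which we include the pair formed by $a$ and the result if these are distinct consequences. Then i) and ii) hold for $T_{\pm e_j}$ with $C_1=1$. Property i) is preserved under composition.

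*Moves.* By (1), the numbers $k\cdot\tau$ are dense in $\mathbb R$. By connectedness some path leaves $1/2$, so $\tau_1<1/2$. Put $\kappa=\min\{\tau_1,1-2\tau_1\}/3$. Choose a word $g_0$ with $0<g_0\cdot\tau\le\kappa/2$, and integers $p_j$ such that $g_j=e_j-p_jg_0$ satisfies $0<g_j\cdot\tau\le\kappa/2$. Call $g_0,\dots,g_d$ *rising moves* and their negatives *falling moves*. Every word $k$ is a sum of at most $C\|k\|$ moves.

For each move $g$ and each $x\in[\kappa,1-\kappa]$, some path from $x$ has word $g$, and the same steps work near $x$. By compactness, these paths can be chosen with at most $P$ steps and inside $[\kappa',1-\kappa']$, for constants $P$ and $\kappa'>0$. Let $U_g(a)$ be the lowest result among all compositions of at most $P$ maps $T_{\pm e_j}$ with total word $g$. Choose $h_0$ so that $Ph_0\le\kappa'$ and $Ph_0\le|g\cdot\tau|$ for all moves. Then $U_g(a)\ge a+g\cdot\tau$, and induction along a path gives
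$$U_g(a)\le x+g\cdot\tau+Ph\qquad\text{if }a\le x\in[\kappa,1-\kappa].\tag{2}$$

*Words in the interior.* Suppose that $k'$ is a sum of $J$ moves, and start at $a_0$. While moves of both kinds remain, make a rising move if the current consequence is at most $a_0$, and a falling move otherwise. Then make the remaining moves. We claim that the result is at most $y'$ whenever
$$a_0\in[2\kappa,1-2\kappa],\qquad y'\in[\kappa,1-\kappa],\qquad y'\ge a_0+k'\cdot\tau+JPh.$$
In the first phase the position stays within $\kappa$ of $a_0$, so by (2) each move $g$ adds at most $g\cdot\tau+Ph$. If only rising moves remain, the position stays in $[\kappa,y']$ by induction, and the same bound applies. If only falling moves remain, (2) shows that each takes $a$ to at most $\max\{a+g\cdot\tau+Ph,\kappa\}$. The claim follows in both cases.

*The general case.* For all $e,e'\in\{0,\pm e_1\}$, apply $T_e$, then the interior routine for $k-e-e'$, and then $T_{e'}$, where $T_0$ is the identity. Let $W_k(a)$ be the lowest of the nine results. Property i) and the cost bound are clear. Given $y$ as in ii), some choice puts both $a+e\cdot\tau$ and $y-e'\cdot\tau$ into $[3\kappa,1-3\kappa]$. The claim, applied with $a_0=T_e(a)$ and $y'=y-e'\cdot\tau-h$, proves ii) for large $C_1$. $\square$

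We call $W_k$ a **walk**. Reversing the order replaces $u,v$ by $1-u,1-v$ and leaves labels and thresholds unchanged. It thus gives a mirrored walk $\overline W_k$ with $v(\overline W_k(a))\le v(a)+k\cdot\sigma$, and with $\overline W_k(a)\ge y$ for every $y\in[0,1]$ satisfying $y\le a+k\cdot\tau-C_1\|k\|h$.

### 4.2. Building a ruler

Let $B$ consist of the outcomes together with $0$ and $1$. The method works in **stages** $q=q_0,2q_0,4q_0,\dots\le n$, where $q_0$ is a large integer constant. For stage $q$ put
$$\eta=q^{1-d},\qquad L=q\Lambda^2,\qquad\delta=\eta/L.$$
These are the intended accuracy, the length of the words, and the accuracy to which the thresholds are compared. The stage is **admissible** if $h\le c_0\delta$, where $c_0\le\min\{1,h_0\}$ is a small constant. In that case $Lh\le\eta$.

**Proposition 1.** *An admissible stage can be carried out with at most*
$$Cq\,\min\{m,1/\eta\}^{1-1/(d-1)}\Lambda^5$$
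*questions, by a routine that depends on $\tau$ only through finitely many integers. Afterwards every compatible pair satisfies, with $\lambda=\sigma_d/\tau_d$,*
$$\|\sigma-\lambda\tau\|_\infty\le2\lambda\delta\qquad\text{and}\qquad|v(a)-\lambda a|\le C\lambda\eta\quad(a\in B).\tag{3}$$
*In particular, $|v(a)-u(a)|\le C\eta$ for all $a\in B$ and all $v\in\mathcal N_E$.*

*Proof. Step 1: Comparing the thresholds.* We maintain a vector $\alpha$ with $\alpha_d=1$ and a number $\delta'$ such that every compatible pair satisfies
$$|\sigma_j-\alpha_j\sigma_d|\le\delta'\sigma_d\qquad(j<d).\tag{4}$$
Initially $\alpha_j=\delta'=1/2$. For $z\in\mathbb R^d$, let $[z]$ be a word $k$ minimizing $|(k-z)\cdot\alpha|+\delta'\|k-z\|$. This word can be computed without knowing $\tau$. While $\delta'\ge\delta$, Lemma 1 and (4) for $\sigma=\tau$ bound the minimum by $C_2L\delta'$, for an integer constant $C_2$. Hence every compatible pair satisfies
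$$\|[z]-z\|\le C_2L,\qquad|([z]-z)\cdot\sigma|\le C_2L\delta'\sigma_d.\tag{5}$$

For each $j<d$, test whether $W_k(0)=0$ for the two words
$$k^\pm=\bigl[\pm4C_2L\bigl(e_j-(\alpha_j\pm\delta'/2)e_d\bigr)\bigr].$$
If $k^\pm$ passes, Lemma 2 i) gives $k^\pm\cdot\sigma\le0$. By (5), every compatible pair then satisfies $\pm(\sigma_j-\alpha_j\sigma_d)\le\frac34\delta'\sigma_d$.

At least one of the two words passes. Indeed, choose the sign for which $\pm(\tau_j-\alpha_j\tau_d)\le0$. Then $k^\pm\cdot\tau\le-C_2L\delta'\tau_d$ and $\|k^\pm\|\le CL$, so Lemma 2 ii) applies with $y=0$ if $c_0$ is small.

Each interval in (4) thus shrinks by the factor $7/8$, and we move $\alpha_j$ to its new midpoint. After $O(\Lambda)$ rounds, (4) holds with $\delta'=\delta$, which we use from now on. Applying (4) to both $\sigma$ and $\tau$ gives the first part of (3).

*Step 2: Measuring the range.* For multiples $t$ of $\eta$ between $0$ and a fixed integer exceeding $2/\tau_d$, consider the test $W_{-[te_d]}(1)=0$. By Lemma 2 and (5), passing implies $1\le(t+C_2\eta)\sigma_d$ for every compatible pair, and failing implies $t\tau_d\le1+C\eta$. The value $0$ fails, and the largest value passes because $q_0$ is large. Bisection finds a passing $t^*$ such that $t^*-\eta$ fails. Therefore
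$$|t^*\tau_d-1|\le C\eta,\qquad1\le\lambda(1+C\eta).\tag{6}$$
For $x\in[-1,1]$ put $k(x)=[xt^*e_d]$. Every compatible pair, including $(u,\tau)$, satisfies
$$\|k(x)\|\le CL,\qquad|k(x)\cdot\sigma-\lambda x|\le C\lambda\eta.\tag{7}$$
Steps 1 and 2 use $O(L\Lambda^2)$ questions.

*Step 3: Constructing marks on demand.* For multiples $x$ of $\eta$ in $[C_3\eta,1-C_3\eta]$ we construct, when it is needed, a consequence $b_x$ called the *mark* of the word $k(x)$. The first word is $0$, with mark $b_0=0$. A word that occurs again keeps its mark.

Enclose all possible words in a cube whose side is a power of two and is $O(L)$, and subdivide it dyadically. The *level* of a new word $k$ is the least $i$ such that its cube of side $2^i$ contains an earlier word. Its *parent* $k'$ is the earliest word in that cube. The new mark is obtained by applying $W_{k-k'}$ to the mark of $k'$.

A parent other than $0$ has a higher level than its child. So the words of the walks leading from $0$ to any mark have total norm $O(L)$. For a large integer $C_3$, Lemma 2 and (7) give, by induction along these walks,
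$$|b_x-x|\le C\eta,\qquad v(b_x)\ge k(x)\cdot\sigma\ge\lambda(x-C\eta).\tag{8}$$
Here $C$ does not depend on $C_3$, whose role is to keep the bounds $y$ in Lemma 2 ii) inside $[0,1]$.

A word of level $i$ is the first in its cube of side $2^{i-1}$. All words lie in the slab $|k\cdot\tau|\le1$, which meets only $O((L/2^i)^{d-1})$ such cubes. Hence $N$ marks require walks of total norm at most
$$\sum_i d\,2^i\min\{N,\,C(L/2^i)^{d-1}\}\le CL\,N^{1-1/(d-1)}\Lambda.\tag{9}$$
This is a version of the classical bound on short networks in a cube (Few, 1955).

*Step 4: Locating the outcomes.* Add the grid points $0$ and $1$, with $b_1=\infty$. For each $a\in B$, bisection finds neighbouring grid points $x<x'$ with $b_x\le a<b_{x'}$. Comparing $a$ with a mark costs no question. By (8), the estimate $\hat a=x$ satisfies $|\hat a-a|\le C\eta$, and $v(a)\ge\lambda(a-C\eta)$.

Repeating Steps 3 and 4 for the reversed order gives $1-v(a)\ge\lambda(1-a-C\eta)$. Together with (6), this proves the second part of (3). Taking $a=1$ gives $|\lambda-1|\le C\eta$ and hence the final assertion. Only $N\le C\min\{m\Lambda,1/\eta\}$ marks are needed, so (9) and Lemma 2 give the stated cost. $\square$

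### 4.3. Discussion of the assumptions

We have assumed a regular scale and a fine mesh. Neither condition can be dropped. Suppose that some $v$ belongs to $\mathcal N_E$ for every $E$, and that $v(a)>u(a)$ for some $a$. Compare the sure outcome $a$ with the act that yields the best consequence with probability $(u(a)+v(a))/2$ and the worst one otherwise. This problem has margin $(v(a)-u(a))/2$, and no set of questions decides it.

**Proposition 2.**

* *i) For $r\ge3$, Lebesgue-almost every scale with $\tau_1+\tau_2<1$ is regular.*
* *ii) For almost every scale that is not regular, and for every scale with $r=2$, there is $c>0$ with the following property. On every $A$ with $h\le c$, some problem with margin at least $c$ is decided by no set of questions.*
* *iii) For every scale and equally spaced utilities with small $h$, some problem with margin at least $c\,h^{(r-2)/(r-1)}$ is decided by no set of questions.*

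*Proof.* The scales with $|k\cdot\tau|<s$ have measure at most $2ds/\|k\|$. By the Borel–Cantelli lemma, (1) holds almost everywhere. For the almost-everywhere statements we may also assume that $1,\tau_1,\dots,\tau_d$ are linearly independent over $\mathbb Q$.

i) First consider a word involving only $\tau_1$ and $\tau_2$. While steps in both directions remain, one of them stays in $(0,1)$, because $\tau_1+\tau_2<1$. The remaining steps lead monotonically to the endpoint. Such words lead from any point to a dense subset of $(0,1)$. For a general word, use them before each step $\pm\tau_j$ with $j\ge3$ to reach a position from which that step is possible. Finish with a word in $\tau_1$ and $\tau_2$.

ii) Let $d\ge2$. We use the subtractive reduction known from the theorem of Fine and Wilf for several periods (Tijdeman and Zamboni, 2003). Consider an interval $(0,D)$ with thresholds $\theta_1<\dots<\theta_d<D$, starting from $D=1$ and $\theta=\tau$. Stop if $\theta_1+\theta_2<D$ or $2\theta_1>D$. Otherwise subtract $\theta_1$ from $D,\theta_2,\dots,\theta_d$ and reorder.

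This preserves linear independence and the nonzero number $\Sigma=(d-1)D-\sum_j\theta_j$. If we do not stop, then $0<D-\theta_j<\theta_1$ for $j\ge2$, so $|\Sigma|\le d\theta_1$. Each reduction therefore lowers $D$ by at least $|\Sigma|/d$, and the process ends.

*Case 1: It ends with $\theta_1+\theta_2<D$.* The final system is connected by the argument for i). Connectedness passes back through each reduction. Every point of $(0,D)$ is at most one step from $(0,D-\theta_1)$. A step $\theta_j-\theta_1$ in the smaller interval is realized by $+\theta_j$ followed by $-\theta_1$. Both systems generate the same group, and by independence a displacement determines its word. Hence $\tau$ is regular.

*Case 2: It ends with $2\theta_1>D$.* Take a nonzero, nonnegative, $1$-Lipschitz function $w$ supported in $(D-\theta_1,\theta_1)$. It vanishes at $0$ and $D$, and $w(x+\theta_j)=w(x)$ whenever both arguments lie in $[0,D]$. These last properties and the Lipschitz bound pass back through each reduction if we extend $w$ by $w(x)=w(x-\theta_1)$. On $[0,1]$, the function $v(x)=x+w(x)/2$ is then strictly increasing, fixes $0$ and $1$, and satisfies $v(x+\tau_j)=v(x)+\tau_j$. It therefore reproduces all labels. If $h$ is small, $v-u$ exceeds a positive constant somewhere on $A$.

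For $r=2$, argue as in Case 2 with $w(x)$ the distance from $x$ to $\tau_1\mathbb Z\cup(1+\tau_1\mathbb Z)$.

iii) The thresholds $\tau'_j=(\lceil\tau_j/h\rceil-\frac12)h$ give the same labels, and every utility difference is at least $h/2$ away from them. Write $\langle\cdot\rangle$ for the distance to $\mathbb Z$ and put $M=\lfloor h^{-1/d}\rfloor$. By Dirichlet's approximation theorem, there is an integer $1\le p\le M^{d-1}$ such that $\xi=p/\tau'_d$ satisfies $\langle\xi\tau'_j\rangle\le1/M$ for all $j$. Set
$$w(x)=chM\min\{\langle\xi x\rangle,\langle\xi(x-1)\rangle\}.$$
For small $c$, this function is $\frac12$-Lipschitz, vanishes at $0$ and $1$, and satisfies $|w(x+\tau_j')-w(x)|<h/4$. So $v=u+w$ reproduces all labels with the thresholds $\tau'$. Since $\xi\ge1$ and $\xi h\to0$, we have $w\ge chM/5$ at some consequence. $\square$

## 5. Applying the method to decision making under uncertainty

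**Ruler elicitation** performs the stages in increasing order, and checks before each question whether the answers already decide the problem. It has a *basic* version, using Steps 1 to 4, and an *extended* version, which adds a Step 5 described in Section 5.2.

Each version depends on $\tau$ through a finite list of integers. We remove this dependence by interleaving, as in Levin (1973). Enumerate all pairs consisting of a version and a list, and give the $i$th run a share $2^{-i}$ of the questions. A run that finishes or meets an undefined instruction continues by asking all remaining pairs. The stopping rule uses the answers of all runs. Additional answers cannot undo a decision, so the total cost is at most a constant, depending on $\tau$, times the cost of a run with a correct list.

The result is a single deterministic procedure. Its input consists only of $r$, the ordered set $A$ and the decision problem.

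### 5.1. The number of questions needed for a given margin

**Theorem 1.** *Let Assumption 1 hold with a regular scale. Consider a decision problem with $m$ outcomes and margin at least $\varepsilon>0$, and suppose that $h\le c\,\varepsilon^{(r-1)/(r-2)}/\log^2n$. Then ruler elicitation decides the problem after at most*
$$C\,\min\{m,1/\varepsilon\}^{1-\frac1{r-2}}\;\varepsilon^{-\frac1{r-2}}\,\log^5n$$
*questions.*

*Proof.* Let $q$ be the first stage for which the final error bound in Proposition 1 is at most $\varepsilon/2$. Then $q\le C\varepsilon^{-1/(d-1)}$. The condition on $h$ makes this stage and all earlier ones admissible. After it, every $v\in\mathcal N_E$ is within $\varepsilon/2$ of $u$ on the outcomes. The act attaining the margin is therefore optimal for all such $v$ and all $\pi\in\mathcal M$. Summing the costs of the basic stages proves the bound. $\square$

By Proposition 2 iii), the exponent in the mesh condition is best possible. We now show that the exponents in the number of questions are also best possible, however the questions are found.

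**Theorem 2.** *Let Assumption 1 hold with any scale with $r\ge3$, and let $0<\gamma<1$. There is $c=c(\tau,\gamma)>0$ such that the following holds for all $p\ge2$ and $0<\varepsilon\le c/p$. Consider two acts $X,Y$ on $p$ equally likely states, and draw their utility vectors uniformly from*
$$\Bigl\{(x,y)\in[0,1]^{2p}:\ \frac1p\sum_i(x_i-y_i)=\varepsilon\Bigr\}.$$
*With probability at least $1-\gamma$, for every $A$ containing these outcomes, every deciding set $E$ satisfies*
$$|E|\ge c\,p^{1-\frac1{r-2}}\,\varepsilon^{-\frac1{r-2}}.$$

*Proof.* Let $E$ decide the problem. Since $u\in\mathcal N_E$, the optimal act is $X$. Form a network on $A$. Join every pair $a>b$ by an edge of length $a-b$. If $(a,b)\in E$, add for each $j$ a *special* edge of length $|a-b-\tau_j|$. Let $\operatorname{dist}$ be the shortest-route distance.

If $w$ is $1$-Lipschitz for $\operatorname{dist}$, then $u+w/2$ is strictly increasing and reproduces the labels on $E$. Optimality of $X$ thus gives $\sum_i(w(y_i)-w(x_i))\le2p\varepsilon$. By Kantorovich–Rubinstein duality, the maximum of the left side over such $w$ is the least total distance of a matching between the $x_i$ and the $y_i$. Hence at least $p/2$ of the $x_i$ have a simple route of length at most $4\varepsilon$ to some $y_j$. Call these points *matched*.

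A route from $a$ to $b$ with $t$ special edges has length at least $|b-a-k\cdot\tau|$ for some word with $\|k\|\le t$. Fix an integer $s\ge1$. Call $x_i$ *isolated* if none of the other $2p-1$ outcomes is within $8\varepsilon$ of a point $x_i+k\cdot\tau$ with $\|k\|\le2s$.

The route of a matched, isolated point has more than $s$ special edges, and the first $s$ of them belong to distinct questions. Two such points cannot share one of these questions. Otherwise they would be joined by a route of length at most $8\varepsilon$ with at most $2s$ special edges. Consequently,
$$|E|\ge s\,\bigl(p/2-|\{i:x_i\text{ is not isolated}\}|\bigr).\tag{10}$$

Isolation depends on neither $A$ nor $E$. Let $f_t$ be the density of a sum of $t$ independent uniform variables on $[-\frac12,\frac12]$. As $p\varepsilon\le1$, any two outcomes have joint density at most $\sup f_{2p-2}/f_{2p}(1)$. By the local central limit theorem, this ratio is bounded over $p\ge2$. Only $O(s^{d-1})$ words satisfy $\|k\|\le2s$ and $|k\cdot\tau|\le2$. So $x_i$ fails to be isolated with probability at most $Cps^{d-1}\varepsilon$.

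Let $s$ be the largest integer for which this bound is at most $\gamma/4$. For small $c$ we have $s\ge1$, and $s$ is of order $(p\varepsilon)^{-1/(d-1)}$. By Markov's inequality, with probability at least $1-\gamma$ at most $p/4$ points fail to be isolated. Then (10) gives $|E|\ge ps/4$. $\square$

These problems have $m=2p$ outcomes. On most of them, under the conditions of Theorem 1, ruler elicitation is thus within a factor $O(\log^5n)$ of the smallest deciding set. Taking $p$ of order $\min\{m,c/\varepsilon\}$ shows that Theorem 1 is tight in the worst case, up to that factor, over problems with at most $m$ outcomes, for every $m\ge4$ and small $\varepsilon$. Here $n$ may be taken polynomial in $1/\varepsilon$.

### 5.2. Competing with the best questions on every problem

A particular problem may be much easier than its margin suggests, because some outcomes happen to differ by almost exactly $k\cdot\tau$ for a short word $k$. Demand (III)′ asks a procedure to profit from such coincidences too.

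Put $\zeta=C_*h\log^2n$, where $C_*$ is a sufficiently large constant depending on $\tau$. Call a question $(a,b)$ **clear-cut** if $|u(a)-u(b)-\tau_j|\ge\zeta$ for all $j$. Let $Q$ be the least size of a deciding set of clear-cut questions.

**Theorem 3.** *Let Assumption 1 hold with a regular scale. On every decision problem with $m$ outcomes and $Q<\infty$, ruler elicitation reaches a decision after at most $C\,m\,Q\,\log^{2r+1}n$ questions.*

*Proof.* The case $Q=0$ is trivial. Otherwise $\zeta\le1$, so stage $q_0$ is admissible if $C_*$ is large.

*The additional step.* Step 5 carries all outcomes into one short window, where the known order compares them at no cost. Put $\hat\tau=\alpha/t^*$. For each $a\in B$, perform the walks $W_k(a)$ and $\overline W_k(a)$ for all words with
$$\|k\|\le C_4L,\qquad|\hat a+k\cdot\hat\tau-\tfrac12|\le C_5\eta.\tag{11}$$
Here $C_4$ and then $C_5$ are large integer constants, and $q_0$ is chosen afterwards.

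By (4) and (6), for words of this norm, $\hat a+k\cdot\hat\tau=\frac12+O(\eta)$ holds if and only if $a+k\cdot\tau=\frac12+O(\eta)$. By (1), their values $k\cdot\tau$ are at least $cL^{1-d}\Lambda^{-2}$ apart. So $O(\Lambda^{2d})$ words satisfy (11) for each $a$, and an admissible extended stage costs $O(mq\Lambda^{2d+3})$ questions.

Run the extended stages up to the first $q\ge2Q$, or up to the last admissible stage if that comes earlier. The cost is within the stated bound. It remains to show that the resulting set $E$ decides the problem.

*Claim.* Let $(v,\sigma)$ be compatible with $E$, let $a,b\in B$ and let $\|k\|\le2Q$. Then
$$\Delta:=b-a-k\cdot\tau\ge\zeta\|k\|\quad\Longrightarrow\quad v(b)-v(a)\ge k\cdot\sigma.\tag{12}$$

For $k=0$ this is monotonicity. Let $k\ne0$. By (3), every completed stage gives
$$v(b)-v(a)-k\cdot\sigma\ge\lambda(\Delta-C\eta-2\delta\|k\|).\tag{13}$$

*Case 1: The last completed stage has $q<\|k\|$.* Then $2q$ is not admissible. Hence $\delta\le Ch$ and $\eta=L\delta\le Ch\Lambda^2\|k\|$. For large $C_*$, the right side of (13) is nonnegative.

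*Case 2: Some completed stage has $q\ge\|k\|$.* Take the first one, so that $q\le q_0\|k\|$ and $\delta\|k\|\le\eta$. By (13) we may assume $\Delta\le C\eta$. Put $k'=k(\frac12-\hat a)$, in the notation of (7), and $k''=k'-k$. Both words have norm $O(L)$, and
$$a+k'\cdot\tau=\tfrac12+O(\eta),\qquad b+k''\cdot\tau=a+k'\cdot\tau+\Delta.$$
So Step 5 has performed $W_{k'}(a)$ and $\overline W_{k''}(b)$. These walks end within $O(Lh)$ of the two displayed points. Since $\Delta\ge C_*Lh/q_0$, for large $C_*$ we have $W_{k'}(a)\le\overline W_{k''}(b)$. Thus $v(a)+k'\cdot\sigma\le v(b)+k''\cdot\sigma$, which proves the claim.

*Reproducing the best questions.* Let $F$ be a deciding set of $Q$ clear-cut questions, with optimal act $X$. Fix $(v,\sigma)$ compatible with $E$. Form a directed graph on $A$ whose arcs carry words:

* For $a>b$, there is an arc $b\to a$ with word $0$.
* For $(a,b)\in F$ with label $i$, there is an arc $b\to a$ with word $e_{i-1}$ if $i>1$, and an arc $a\to b$ with word $-e_i$ if $i\le d$.

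Since $F$ is clear-cut, every route from $a$ to $b$ with total word $k$ satisfies $b-a-k\cdot\tau\ge\zeta\|k\|$. Simple routes and simple cycles have $\|k\|\le2Q$. By (12) with $a=b=0$, every simple cycle has $k\cdot\sigma\le0$. We can therefore define
$$\tilde v(b)=\max\{v(a)+k\cdot\sigma:\ a\in B,\text{ and some route from }a\text{ to }b\text{ has word }k\},$$
where empty routes are allowed. The maximum is attained on a simple route, so (12) gives $\tilde v=v$ on $B$.

By construction, $\tilde v$ is nondecreasing and satisfies the threshold inequalities of Definition 1 on $F$. Hence $(1-t)\tilde v+tu\in\mathcal N_F$ for $0<t\le1$. Letting $t\to0$ shows that $X$ is optimal under $v$ for every $\pi\in\mathcal M$. Thus $E$ decides the problem. $\square$

For a bounded number of outcomes, demand (III)′ is therefore met up to logarithmic factors, relative to clear-cut questions. Our last result shows that it cannot be met in this sense when there are many outcomes and at least four labels.

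**Theorem 4.** *Fix a regular scale with $r\ge4$ and a deterministic procedure, which may know the scale. For arbitrarily large $m$, there are a utility on $n\le Cm^{r+2}$ consequences and a two-act problem with $m$ outcomes such that $Q\le Cm^{1/(r-2)}$, while the procedure asks at least $m/5$ questions.*

*Proof.* For a large integer $s$, let $K$ be the set of nonzero words with $\|k\|\le s$ and $|k\cdot\tau|\le1/4$, and put $N=|K|$. Some interval of length $1/4$ contains $k\cdot\tau$ for at least $cs^{d-1}$ words of norm at most $s/2$. Taking differences gives $N\ge cs^{d-1}\ge s$.

Put $z_k=\frac12+k\cdot\tau$, $\Gamma=N^{-d}$ and $\beta=\Gamma/(10N)$. By (1), the windows $I_k=[z_k-\Gamma,z_k+\Gamma]$ with $\|k\|\le N$ are disjoint for large $s$. On the equally likely states $\{0\}\cup K$, define
$$X(0)=\tfrac12,\quad Y(0)=\tfrac12+\beta,\qquad X(k)=z_k+5\beta,\quad Y(k)=z_k+2\beta\quad(k\in K).$$
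Let $A$ consist of these $m=2N+2$ points and the grid of spacing $\beta/N^2$ in $[0,1]$.

Let $u_0$ be the identity. For $k\in K$, let $u_k$ be the piecewise linear function that equals the identity outside $[z_k-4\beta,z_k+8\beta]$ and has two further breakpoints, $u_k(Y(k))=z_k-\beta$ and $u_k(X(k))=z_k+2\beta$. All these utilities induce the same order, and their mesh is at most $2\beta/N^2$.

*Under $u_k$, we have $Q\le Cs$.* Write $k$ as a sum of $O(s)$ moves as in Lemma 2. Order them so that the partial displacements stay within $\kappa/2$ of the segment between $0$ and $k\cdot\tau$. This yields a path from $1/2$ to $z_k$ with $O(s)$ steps inside $[\kappa',1-\kappa']$.

Follow its steps from $Y(0)$, each time choosing a consequence whose utility exceeds the exact target by between $\zeta$ and $\zeta+h$. The corresponding questions are clear-cut, and the total excess is $O(s\zeta)<\beta$. They force $v(X(k))-v(Y(0))\ge k\cdot\sigma$. Following the steps from $X(0)$ and staying below the targets forces $v(Y(k))-v(X(0))\le k\cdot\sigma$. So the gain of $X$ in state $k$ covers its loss in state $0$. All other states favour $X$.

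*Under $u_0$, no set $E$ of fewer than $N/2$ questions decides.* Fewer than $N$ consequences are presented. So there is $\rho\in\{1,\dots,N\}$ such that none lies in a window with $\|k\|=\rho$. Let $\varphi$ be piecewise linear, equal to the identity outside $[0,\Gamma]$, with one further breakpoint $\varphi(\beta)=\Gamma/2$. Put $v(a)=z_k+\varphi(a-z_k)$ on the windows with $\|k\|<\rho$, and $v(a)=a$ elsewhere.

This strictly increasing function reproduces the labels on $E$. To see this, let $a,b$ form a presented pair, in either order, with $a\in I_k$ and $\|k\|<\rho$. Put $k'=k\pm e_j$. Both $a\pm\tau_j$ and $v(a)\pm\tau_j$ lie in $I_{k'}$. If $b\notin I_{k'}$, then $b$ and $v(b)$ lie on the same side of this window. If $b\in I_{k'}$, then $\|k'\|<\rho$, and the same increasing map $\varphi$ acts on both windows. In either case, $v(b)-v(a)\mp\tau_j$ has the sign of $b-a\mp\tau_j$.

Under $v$, the gains of $X$ sum to at most $3N\beta$, which is less than its loss $\Gamma/2$. Under $u_0$, the act $X$ is strictly better. So $E$ does not decide.

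Finally, run the procedure on $u_0$ for $\lceil N/2\rceil-1$ questions. Some window $I_k$ with $k\in K$ contains no presented consequence. On $u_k$ the procedure asks the same questions and receives the same answers. It therefore needs at least $N/2\ge m/5$ questions. $\square$

## 6. A stylized example

Let $r=3$ and $\tau=(0.20,\,0.33)$. Name the consequences by their utilities in percent, which the analyst does not know. On two equally likely states, consider $X=(a_{56},a_{10})$ and $Y=(a_{40},a_{20})$. The gain $(a_{56},a_{40})$ and the loss $(a_{20},a_{10})$ both receive label $1$, so presenting them settles nothing. Two auxiliary consequences give the following answers.

| Presented pair | Label |
|---|---|
| $(a_{74},a_{40})$ | 3 |
| $(a_{74},a_{56})$ | 1 |
| $(a_{42},a_{10})$ | 2 |
| $(a_{42},a_{20})$ | 2 |

The first two answers show that the gain is at least $\sigma_2-\sigma_1$. The last two show that the loss is at most $\sigma_2-\sigma_1$. Thus $X$ is optimal. The word $e_2-e_1$ has acted as an additional threshold, although the decision maker never had to refine the labels.

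## 7. Summary and outlook

For noise-free labels on a regular scale and finely spaced, linearly ordered consequences, we have determined the number of questions needed for a decision up to logarithmic factors. Each additional label lowers the exponent of $1/\varepsilon$ for problems with few outcomes. The demand for information efficiency can be met up to logarithmic factors on the typical problems of Theorem 2. Relative to clear-cut questions, it can be met on all problems with a bounded number of outcomes, but for $r\ge4$ no deterministic procedure meets it on all problems.

Several questions remain open.

* *The exact competitive ratio.* Theorems 3 and 4 leave a gap between $m^{1-1/(r-2)}$ and $m$. We also do not know how well a procedure can compete with questions that are not clear-cut.
* *Constants.* Our constants depend on the scale, and interleaving makes them large. Bounds that are uniform in $r$ would be needed to recommend a number of labels in practice.
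* *Partial orders.* If each outcome lies on a known, sufficiently fine chain from the worst to the best consequence, Proposition 1 can be applied to each chain. This gives $O(m\,\varepsilon^{-1/(r-2)}\log^5n)$ questions. How much can be shared between chains is open.
* *Response errors.* Errors accumulate along a walk, and they also call for a stopping rule that tolerates inconsistent answers.
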